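\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\title{The Cost of Smooth Top-$k$:\\ Tight Lower Bounds for Elementary Symmetric Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth top-$k$ losses replace a maximum over the $k$-subsets of $n$ classes by a log-sum-exp, which amounts to evaluating the elementary symmetric polynomial $\sigma_k$. The standard stable algorithms work in log-space and take $\mathcal{O}(kn)$ operations, whereas selecting the $k$ largest scores takes $\mathcal{O}(n)$. We prove that algorithms of this kind cannot avoid the factor $k$. We show that the monotone arithmetic circuit complexity of $\sigma_k$ is $\Theta(k(n-k))$ for all $1\le k<n$, which answers a question of Jukna. The best earlier lower bound that we know of is $\Omega(n\log k)$, for $k\le n/2$. More precisely, the minimal number of additions is $k(n-k)-\mathcal{O}(k^2)$, and it is exactly $k(n-k)$ when $n$ is large enough in terms of $k$. Computing $\sigma_1,\dots,\sigma_k$ together requires exactly $kn-\binom{k+1}{2}$ additions, so the forward pass of Berrada, Zisserman and Kumar uses the least possible number of log-sum-exp operations. Our bounds depend only on which monomials are present. They therefore hold at every temperature, for other smoothings of the maximum, and for any uniformly bounded error. They also determine the size of decomposable circuits for cardinality constraints, up to a constant factor.
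\end{abstract}

\section{Introduction}

Many learning problems involve choosing $k$ items out of $n$, such as the labels of an image or the features of a model. To train with gradients, one often replaces the best choice by a soft maximum over all choices. \citet{Berrada2018} did so for top-$k$ classification. They found that deep networks train poorly with the top-$k$ hinge loss, and well with its smoothed version.

Their main obstacle was computational. The smooth loss contains a sum over $\binom nk$ subsets, which they recognized as an elementary symmetric polynomial $\sigma_k$. Their algorithm evaluates it in $\mathcal{O}(kn)$ operations. It only adds and multiplies positive numbers, so it can run in log-space and remains stable at low temperature. They noted that the Fast Fourier Transform would lower the cost to $\mathcal{O}(n\log^2k)$, but that method relies on cancellations. It is natural to ask whether a better organization of the positive computation could give a similar saving.

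This is also a basic question in algebraic complexity. Computations with sums and products of positive quantities are known as monotone circuits. Exponential lower bounds for them have been available for decades. Yet it has remained open whether the textbook recurrence for $\sigma_k$ is optimal, even up to a constant factor \citep{JuknaQ}.

We show that it is, for all values of $k$ and $n$. When $n$ is large enough in terms of $k$, not a single addition can be saved. When all of $\sigma_1,\dots,\sigma_k$ are required, as in the backward pass of \citet{Berrada2018}, we find the exact number of additions for all $k$ and $n$. Our proofs remove one class at a time and show that each removal saves about $k$ additions. The main step is a covering theorem for $k$-subsets, which we prove by alternating between two prime moduli.

\section{Related Work}

\paragraph{Smooth Top-$k$ Computation.} Recurrences over partial counts are used for cardinality potentials \citep{Tarlow2012}, top-$k$ losses \citep{Berrada2018} and subset sampling \citep{Ahmed2023}. \citet{Mensch2018} smooth a dynamic program by regularizing each of its maxima, and \citet{Vivier2026} apply this method to top-$k$ and knapsack operators. \citet{Fomin2018} study symmetric polynomials under addition and multiplication only, and use the quadratic recurrence for the elementary ones. These works give upper bounds.

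\paragraph{Lower Bounds.} The classical methods for monotone circuits are due to \citet{Schnorr1976} and \citet{Jerrum1982}. We use their standard tools, namely parse trees, gate elimination and the correspondence with $(\max,+)$ computations; see \citet{Jukna2015} for a survey. For $\sigma_k$ with $k\le n/2$, \citet{Baur1983} prove that general arithmetic circuits have size $\Omega(n\log k)$. We know of no better bound for monotone circuits of unrestricted shape.

Stronger bounds are known under additional restrictions. \citet{Markov1962} shows that monotone switching networks for the threshold function need $k(n-k+1)$ contacts. This covers circuits in which each product has a variable as one factor. \citet{Hrubes2011} and \citet{Chatterjee2022} treat formulas, which cannot reuse intermediate results. \citet{Chatterjee2023} prove a quadratic bound for homogeneous non-commutative circuits, where the variables must be multiplied in a prescribed order. We make none of these assumptions.

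\paragraph{Balancing Sets.} Our covering theorem is related to Galvin's problem, which asks how many sets are needed to bisect every set of half size. \citet{Hegedus2010} introduced a polynomial lemma modulo a prime for that problem. It was developed further by \citet{Alon2020} and \citet{Hrubes2019}, and the former derive an $\Omega(n^2/\log^2n)$ bound for syntactically multilinear circuits computing a different polynomial. Our Lemma~\ref{lem:flip} is a version of Heged\H{u}s's lemma. We also use the argument of \citet{Alon1993} on a monotone subcube, as in \citet{Sauermann2025}. Our setting requires arbitrary sets, arbitrary prescribed intersections and no loss in the number of sets, which is why we use two primes.

\section{Top-k in Log-Space}

\subsection{Background: Smooth Top-k Loss}

We write $[n]=\{1,\dots,n\}$ and $\sigma_k(\e)=\sum_{S\subseteq[n],\,|S|=k}\prod_{i\in S}e_i$. For scores $\s\in\R^n$ and a temperature $\tau>0$, let
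\begin{equation}
F_{k,\tau}(\s)\triangleq\tau\log\sigma_k\big(\exp(\s/\tau)\big).
\end{equation}
Let $F_{k,0}(\s)$ be the sum of the $k$ largest scores, so that $0\le F_{k,\tau}-F_{k,0}\le\tau\log\binom nk$. If $\mathbf{u}_y$ is the unit vector of the true label $y$, the loss of \citet{Berrada2018} is
\begin{equation}\label{eq:loss}
L_{k,\tau}(\s,y)=1+F_{k,\tau}(\s/k-\mathbf{u}_y)-s_y/k-F_{k-1,\tau}(\s_{\setminus y}/k).
\end{equation}
We study the cost of the log-partition functions $F$ in this expression.

\subsection{Programs and Circuits}

\paragraph{Programs.} A \emph{log-space program} starts from the values $\pm s_i$ and from real constants. Each step takes two earlier values $a,b$ and computes either $a+b$ or a \emph{merge} $\mu(a,b)$. A merge is any function with
\[
\sup_{a,b\in\R}|\mu(a,b)-\max\{a,b\}|<\infty,
\]
and different steps may use different merges. Examples are the maximum itself, $\tau\log(e^{a/\tau}+e^{b/\tau})$, and the maximum smoothed by any bounded regularizer. We count only the merges.

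\paragraph{Circuits.} A \emph{monotone circuit} is a directed acyclic graph of gates. Its sources hold variables $e_i$, reciprocals $1/e_i$ or positive constants. Every other gate has two incoming wires and computes a sum or a product. The circuit \emph{generates} $\sigma_k$ if one of its outputs has the same monomials as $\sigma_k$, with arbitrary positive coefficients. Let $A(n,k)$ be the least number of sum gates in a circuit that generates $\sigma_k$. Let $A^*(n,k)$ be the least number in a circuit that generates all of $\sigma_1,\dots,\sigma_k$. Products are free.

\paragraph{Correspondence.} Taking logarithms turns products into additions and sums into merges. Conversely, a program that stays within a bounded distance of $F_{k,\tau}$ gives a circuit that generates $\sigma_k$, with one sum per merge (Proposition~\ref{prop:program} in Appendix~\ref{app:program}).

\subsection{Main Results}

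\begin{theorem}\label{thm:single}
Let $1\le k<n$ and $\kappa=\min\{k,n-k\}$.
\begin{enumerate}
\item[(i)] $\frac1{18}k(n-k)\le A(n,k)\le k(n-k)$.
\item[(ii)] $A(n,k)\ge k(n-k)-9\binom{\kappa}{2}$.
\item[(iii)] For every $k$ there is $n_0(k)$ such that $A(n,k)=k(n-k)$ for all $n\ge n_0(k)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:all}
For all $1\le k\le n$, we have $A^*(n,k)=kn-\binom{k+1}{2}$.
\end{theorem}

The upper bounds come from known algorithms, which compute the polynomials exactly (Proposition~\ref{prop:upper} in Appendix~\ref{app:upper}). The one for Theorem~\ref{thm:single} also has $\mathcal{O}(k(n-k))$ products, so the monotone circuit size of $\sigma_k$ is $\Theta(k(n-k))$. The value in Theorem~\ref{thm:all} is attained by the divide-and-conquer algorithm of \citet{Berrada2018}.

\paragraph{Example.} Take $n=1{,}000$ and $k=5$, the values for ImageNet. The divide-and-conquer algorithm obtains $\sigma_1,\dots,\sigma_5$ with $4{,}985$ merges, and no program uses fewer. A program that only has to approximate $F_{5,\tau}$ with bounded error still needs $4{,}885$.

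\section{Challenges and Lower Bounds}

\subsection{Challenge}\label{sec:challenge}

The known algorithms split the classes along one fixed tree. A general circuit may use a different tree for each $k$-subset, and these trees may share gates. Counting the monomials that pass through a gate reveals little. For instance, one product of two polynomials $\sigma_{k/2}$, on the two halves of the variables, already contains a fraction $\Omega(1/\sqrt k)$ of all monomials.

We rely instead on the fact that each gate imposes a cardinality constraint. By Lemma~\ref{lem:normal} in Appendix~\ref{app:normal}, we may assume that the circuit is \emph{normal}, which means the following.
\begin{itemize}
\item Its sources are $e_1,\dots,e_n$, once each, and every gate has a path to an output.
\item Every gate $g$ computes a multilinear homogeneous polynomial of some degree $d_g\ge1$. We write $X_g\subseteq[n]$ for the indices of its variables.
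\item The two inputs of a product have no variable in common.
\end{itemize}
A \emph{parse tree} of a gate is obtained by descending from it to the sources, keeping one incoming wire at each sum and both at each product. The leaf sets of its parse trees are exactly its monomials. The subtree below a gate $g$ can be replaced by any parse tree of $g$. Finally, suppose that a parse tree with leaf set $S$ contains $g$. Since products have disjoint variables, the leaves below $g$ are exactly $S\cap X_g$, and hence
\begin{equation}\label{eq:count}
|S\cap X_g|=d_g.
\end{equation}

\subsection{All Coefficients}

When the circuit produces every degree up to $k$, a greedy argument suffices.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Let $n\ge2$ and $K=\min\{k,n-1\}$, and take a normal circuit that generates $\sigma_1,\dots,\sigma_k$. Call a gate \emph{divisible} if all its monomials contain $e_n$. An \emph{exit} is a sum with exactly one divisible input. An exit $g$ has a monomial with $e_n$ and a monomial without it, so $|X_g|>d_g$.

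Suppose that there are fewer than $K$ exits. Start with $S=\{n\}$. While some exit $g$ satisfies $|S\cap X_g|=d_g$, add an element of $X_g\setminus S$ to $S$. Each exit is used at most once, because $S$ only grows. We end with $|S|\le K$, and no exit satisfies equation~\eqref{eq:count}.

Take a parse tree with leaf set $S$ for the output of degree $|S|$. The leaf $e_n$ is divisible. The root is not, since $|S|<n$. The first non-divisible gate on the path from $e_n$ to the root is an exit, which contradicts equation~\eqref{eq:count}.

Thus there are at least $K$ exits. Setting $e_n=0$ turns each of them into a wire, and leaves a circuit that generates $\sigma_1,\dots,\sigma_K$ in $n-1$ variables. By induction,
\[
A^*(n,k)\ge\sum_{m=1}^{n-1}\min\{k,m\}=kn-\binom{k+1}2.\qedhere
\]
\end{proof}

\subsection{A Single Coefficient}

This argument fails for Theorem~\ref{thm:single} in two ways. A variable that enters near the output may have only one exit. Moreover, the set $S$ must now have exactly $k$ elements, and padding it may restore constraints that the greedy process had broken. We outline the remedies here and give the proofs in Appendices~\ref{app:cover} and~\ref{app:single}.

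\paragraph{Dimension.} We choose one parse tree for each $k$-subset and represent it by its indicator vector. With $\nu$ sum gates, these vectors span a space of dimension at most $\nu+1$. We then track the dimension that is lost when a variable is removed. This accounts both for gates that become zero and for gates that are no longer needed.

\paragraph{Covering.} A small loss of dimension would give a few constraints of the form~\eqref{eq:count} that together cover all subsets of some size $t$. We prove that on at least $10t$ points, any $t$ constraints $|R\cap Y_j|=c_j$ with $0<c_j<t$ are all violated by some set $R$ of size exactly $t$ (Proposition~\ref{prop:cover}). It follows that each removal costs at least $k$ dimensions while $10k$ variables remain, and a proportional amount afterwards (Proposition~\ref{prop:drop}). This gives parts (i) and (ii).

\paragraph{Exact Value.} For part (iii), Ramsey's theorem provides a set of variables on which the linear relations between parse trees depend only on the order of the variables. If the circuit saved one sum, this saving would repeat in many disjoint parts of that set. The total would exceed the error term in part (ii).

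\section{Consequences}

\subsection{Smooth Losses}

\paragraph{Approximation.} The two theorems and Proposition~\ref{prop:program} give the following statement at once.

\begin{corollary}\label{cor:approx}
Let $\tau\ge0$. A log-space program whose output is within a bounded distance of $F_{k,\tau}$ on $\R^n$ has at least $A(n,k)$ merges. A program that approximates all of $F_{1,\tau},\dots,F_{k,\tau}$ in this sense has at least $kn-\binom{k+1}2$ merges.
\end{corollary}

In particular, the optimal $(\max,+)$ dynamic program for the sum of the $k$ largest scores has size $\Theta(k(n-k))$.

\paragraph{Branching.} At temperature zero, an algorithm can avoid this cost by first selecting the $k$ largest scores with $\mathcal{O}(n)$ comparisons \citep{Blum1973}. For exact evaluation at positive temperature, no such preprocessing helps.

\begin{corollary}
Let $\tau>0$. Consider an algorithm that inspects $\s$ in an arbitrary way, and then runs a program chosen from a fixed countable family with real-analytic merges. If it always returns $F_{k,\tau}(\s)$, then it performs at least $A(n,k)$ merges for almost every $\s$.
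\end{corollary}

\begin{proof}
The error of each program is real-analytic on $\R^n$. It therefore vanishes either everywhere or on a null set. Outside a countable union of null sets, the selected program is thus correct on all of $\R^n$, and Corollary~\ref{cor:approx} applies.
\end{proof}

\subsection{Other Circuit Models}

\paragraph{Cardinality Constraints.} A circuit in decomposable negation normal form (DNNF) has literals as sources and binary AND and OR gates, and the two inputs of each AND gate share no variable \citep{Darwiche2001}. Such circuits describe the supports of decomposable probabilistic circuits with non-negative weights.

\begin{corollary}
Let $1\le k<n$. Every DNNF for the constraint that exactly $k$, at least $k$, or at most $k$ of $n$ variables are true has at least $A(n,k)$ OR gates. The minimal size is $\Theta(k(n-k))$.
\end{corollary}

\begin{proof}
Consider the first two constraints. Replace positive literals by variables, negative literals by $1$, OR by a sum and AND by a product. By decomposability, the literals of a parse tree are consistent. Every monomial is therefore multilinear and is the set of true variables of a model, so it has degree at least $k$. Each $k$-set is a model and contains such a monomial, so it is itself a monomial.

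At each sum, discard an input if its minimal degree is larger than that of the other input. As in \citet{Jerrum1982}, this keeps the part of lowest degree at every gate, and the result generates $\sigma_k$. The third constraint follows by negating the variables, since $A(n,n-k)=A(n,k)$. For the upper bound, read the variables in order and count the true and the false ones until the constraint is decided. This uses at most $(k+1)(n-k+1)$ undecided states.
\end{proof}

\paragraph{Negative Weights.} Cancellations do not help as long as the circuit respects degrees and variable sets.

\begin{corollary}
Consider a circuit for $\sigma_k$ over any field, with variables and arbitrary constants as sources. Suppose that the inputs of each sum have the same formal degree, and that the subcircuits feeding each product share no variable. Then it has at least $A(n,k)$ sums.
\end{corollary}

\begin{proof}
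Replace every constant by the real number $1$. All monomials of the new output are multilinear of degree $k$, and they include those of $\sigma_k$.
\end{proof}

\section{Conclusion}

We have shown that the monotone complexity of $\sigma_k$ is $\Theta(k(n-k))$. We have also found the exact number of additions for the full forward pass, and for a single coefficient when the number of classes is large. Among log-space programs, the existing algorithms for smooth top-$k$ losses are therefore optimal up to the stated error terms.

Some questions remain. Our threshold $n_0(k)$ is very large, and we do not know whether $A(n,k)=k(n-k)$ for all $n$. Our bounds concern each log-partition function in equation~\eqref{eq:loss}. They do not cover programs that subtract intermediate log-values, which corresponds to the divisions studied by \citet{Fomin2016}. Corollary~\ref{cor:approx} is false in that model, because sorting networks of size $\mathcal{O}(n\log n)$ become available \citep{Ajtai1983}. It would also be interesting to extend our results to the scalar multiplication gates of \citet{Hertrich2026}, which would give lower bounds for input-convex networks.

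\appendix

\section{Circuits: Properties}

\subsection{Normal Form}\label{app:normal}

\begin{lemma}\label{lem:normal}
A monotone circuit that generates some of $\sigma_1,\dots,\sigma_n$ can be made normal without increasing its number of sums. Moreover, $A(n,k)=A(n,n-k)$ for $1\le k<n$.
\end{lemma}

\begin{proof}
We first remove the reciprocals. Write the value of each gate as $m\tilde f$, where $m$ is a monomial with integer exponents and $\tilde f$ is a polynomial divisible by no variable. At a product, $\tilde f=\tilde f_1\tilde f_2$. At a sum there is no cancellation, so each exponent of $m$ is the smaller of the corresponding exponents of $m_1$ and $m_2$. Then
\[
\tilde f=(m_1/m)\tilde f_1+(m_2/m)\tilde f_2,
\]
and both quotients are ordinary monomials. All the $\tilde f$ can thus be computed without reciprocals and with the same number of sums. At an output, $m$ is an ordinary monomial and can be restored by products.

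Next delete the gates with no path to an output. For each remaining gate $g$, there is a fixed monomial whose product with any monomial of $g$ is a monomial of one fixed output. Hence $g$ is multilinear and homogeneous. The inputs of a product share no variable, as otherwise a square would appear.

By homogeneity, a sum with one constant input is itself constant. Constants therefore enter non-constant gates only as factors, and we can drop them without changing the monomials. Finally, we identify the sources that hold the same variable.

The symmetry follows from $\sigma_{n-k}(\e)=\sigma_n(\e)\,\sigma_k(1/\e)$, since reciprocals and products are free.
\end{proof}

\subsection{From Programs to Circuits}\label{app:program}

\begin{proposition}\label{prop:program}
Given a log-space program, form a circuit by reading $\pm s_i$ as $e_i^{\pm1}$, constants as $1$, additions as products and merges as sums. If an output of the program is within a bounded distance of $F_{k,\tau}$ on $\R^n$ for some $\tau\ge0$, then the corresponding output of the circuit generates $\sigma_k$.
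\end{proposition}

\begin{proof}
Replace each merge of the program by a maximum and each constant by $0$. By induction over the steps, every value changes by a bounded amount. The new output is $h(\s)=\max_{\mathbf a\in E}\langle\mathbf a,\s\rangle$, where $E\subset\mathbb{Z}^n$ is the set of exponent vectors at the output of the circuit.

The function $h-F_{k,0}$ is bounded and positively homogeneous, so it is zero. The convex hull of $E$ is therefore the convex hull of the indicator vectors of the $k$-sets. These vectors are the vertices of that polytope, so they belong to $E$. They are also its only integer points, so $E$ contains nothing else.
\end{proof}

\subsection{Upper Bounds}\label{app:upper}

\begin{proposition}\label{prop:upper}
The polynomial $\sigma_k$ can be computed with $k(n-k)$ sums and at most $k(n-k+1)$ products. Expanding $\prod_i(1+e_iX)$ up to degree $k$ along any binary tree computes $\sigma_1,\dots,\sigma_k$ with $kn-\binom{k+1}2$ sums.
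\end{proposition}

\begin{proof}
For the first claim, let $\sigma_{j,i}=\sigma_j(e_1,\dots,e_i)$. Use $\sigma_{j,j}=e_j\sigma_{j-1,j-1}$, and use $\sigma_{j,i}=\sigma_{j,i-1}+e_i\sigma_{j-1,i-1}$ for $1\le j\le k$ and $j<i\le n-k+j$.

For the second claim, let $c(m)=\sum_{y=0}^{m-1}\min\{k,y\}$. Multiplying blocks of $a$ and $b$ factors gives one term for each pair of degrees $(x,y)$ with $0\le x\le a$, $0\le y\le b$ and $x+y\le k$. One sum is needed for each such pair whose neighbor $(x-1,y+1)$ is also present. The number of sums is thus
\[
\sum_{y=0}^{b-1}\min\{a,\max\{k-y,0\}\}=c(a+b)-c(a)-c(b).
\]
Since $c(1)=0$, the total over the tree is $c(n)=kn-\binom{k+1}2$.
\end{proof}

\citet{Berrada2018} expand the factors $X+1/e_i$ and rescale at the end, which requires the same sums.

\section{Covering the Subsets of a Given Size}\label{app:cover}

We identify a subset of a finite set $V$ with its indicator vector, so that polynomials can be evaluated on subsets. The symbol $\triangle$ denotes symmetric difference. The first lemma is a form of the lemma of \citet{Hegedus2010}.

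\begin{lemma}\label{lem:flip}
Let $p$ be a prime, and let $\Phi$ be a polynomial with integer coefficients and degree at most $t<p$. Let $S,U\subseteq V$ with $|U|=p+t$. If $\Phi(S)\not\equiv0\pmod p$, then there is $G\subseteq U$ with $|G|=p$ and $\Phi(S\triangle G)\not\equiv0\pmod p$.
\end{lemma}

\begin{proof}
As a function of $G\subseteq U$, the value $\Phi(S\triangle G)$ is an integer combination of the indicators of the events $J\subseteq G$, where $J\subseteq U$ and $|J|\le t$. The constant term is $\Phi(S)$. A set $J$ of size $j$ is contained in
\[
\binom{p+t-j}{t}\equiv\binom{t-j}{t}\pmod p
\]
of the $p$-subsets of $U$, where the congruence uses $t<p$. The right-hand side is $1$ for $j=0$ and $0$ otherwise. Hence $\sum_{|G|=p}\Phi(S\triangle G)\equiv\Phi(S)\pmod p$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $t\ge1$, $|V|\ge10t$ and $q\le t$. For $j=1,\dots,q$, let $Y_j\subseteq V$ and let $c_j$ be an integer with $1\le c_j\le t-1$. Then there is $R\subseteq V$ with $|R|=t$ and $|R\cap Y_j|\ne c_j$ for all $j$.
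\end{proposition}

\begin{proof}
For $t=1$ there can be no constraint, so let $t\ge2$. Choose distinct primes $p,p'\in(2t,4t]$. For $t=2$, take $5$ and $7$. For $t\ge3$, they exist because $(x/2,x]$ contains two primes for every $x\ge11$ \citep{Ramanujan1919}.

Consider the $2q$ pairs $(Y_j,c_j)$ and $(V\setminus Y_j,\,t-c_j)$. Each has the form $(Z,c)$ with $1\le c\le t-1$. A set $S$ \emph{avoids} $(Z,c)$ if $|S\cap Z|\ne c$. We will find a set of size $t+p$ that avoids all these pairs, and then remove $p$ of its elements.

Call $(Z,c)$ \emph{narrow} if $|Z|\le c+2t$, and \emph{wide} otherwise. If both pairs with index $j$ were narrow, we would have $|V|\le5t$. So at most $t$ pairs are narrow.

\emph{Step 1: narrow pairs.} Let $\Phi(S)$ be the product of $|S\cap Z|-c$ over the narrow pairs. Its degree is at most $t$, and each factor takes values in $[-t,2t]$. Thus a non-zero value of $\Phi$ is non-zero modulo both $p$ and $p'$. Call an integer $\ell$ \emph{good} if $\Phi(S)\ne0$ for some $S$ of size $\ell$. Applying Lemma~\ref{lem:flip} with $U\subseteq V\setminus S$, or with $U\subseteq S$, gives two rules:
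\begin{itemize}
\item if $\ell$ is good and $\ell+p+t\le|V|$, then $\ell+p$ is good;
\item if $\ell$ is good and $\ell\ge t+p'$, then $\ell-p'$ is good.
\end{itemize}
Since every $c$ is positive, $0$ is good, and hence so is $p$.

Let $I=\{t,\dots,t+p+p'-1\}$, which contains $p$. Map $\ell\in I$ to $\ell+p$ if $\ell<t+p'$, and to $\ell-p'$ otherwise. In the first case, $\ell+p+t<2t+p+p'\le|V|$. The map therefore sends good elements of $I$ to good elements of $I$. It acts as addition of $p$ modulo $p+p'$, and so it has a single orbit. All of $I$ is good. In particular, some set of size $t+p$ avoids the narrow pairs.

\emph{Step 2: wide pairs.} We include the wide pairs one at a time. Let $\Psi$ be the product of the factors $|S\cap Z|-c$ over all pairs included so far, narrow ones among them. Its degree is less than $2t$. Suppose that $|S|=t+p$ and $\Psi(S)\ne0$, but that $|S\cap Z|=c$ for the next wide pair $(Z,c)$. Then
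\[
|S\setminus Z|=t+p-c>2t,\qquad |Z\setminus S|=|Z|-c>2t.
\]
Choose distinct $a_1,\dots,a_{2t}\in S\setminus Z$ and distinct $b_1,\dots,b_{2t}\in Z\setminus S$. For $J\subseteq[2t]$, let $S_J$ be obtained from $S$ by replacing $a_l$ with $b_l$ for each $l\in J$. The function $J\mapsto\Psi(S_J)$ has degree less than $2t$, so
\[
\sum_{J\subseteq[2t]}(-1)^{|J|}\,\Psi(S_J)=0.
\]
Hence $\Psi(S_J)\ne0$ for some non-empty $J$. This set has size $t+p$ and satisfies $|S_J\cap Z|=c+|J|\ne c$. It avoids the new pair as well as the earlier ones.

\emph{Step 3: return to size $t$.} We now have a set $S$ of size $t+p$ that avoids all $2q$ pairs. Let $x_j=|S\cap Y_j|-c_j$. Avoiding $(Y_j,c_j)$ means that $x_j\ne0$, and avoiding $(V\setminus Y_j,t-c_j)$ means that $x_j\ne p$. Since $-p<x_j<2p$, we have $x_j\not\equiv0\pmod p$.

Apply Lemma~\ref{lem:flip} to the polynomial $R\mapsto\prod_{j=1}^q(|R\cap Y_j|-c_j)$, with $U=S$. It gives a set $R=S\setminus G$ of size $t$ at which no factor vanishes.
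\end{proof}

\section{Lower Bound for a Single Coefficient}\label{app:single}

Throughout this section we fix a normal circuit with $\nu$ sum gates, whose only output generates $\sigma_k$. For each $k$-set $S$, we choose one parse tree $T_S$ of the output with leaf set $S$. Let $\vv_S$ be its indicator vector, with one coordinate per gate and one per wire. For $N\subseteq[n]$, define
\[
D(N)\triangleq\dim\operatorname{span}_{\R}\{\vv_S: S\subseteq N,\ |S|=k\}.
\]

\subsection{Dimension}

\begin{lemma}\label{lem:dim}
$D([n])\le\nu+1$.
\end{lemma}

\begin{proof}
Each $\vv_S$ satisfies the following linear equations. The coordinate of a gate other than the output is the sum of the coordinates of its outgoing wires. The coordinate of a product equals that of each incoming wire. The coordinate of a sum is the sum of those of its two incoming wires. Descending from the output, we see that a solution is determined by the output coordinate and by one incoming wire of each sum.
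\end{proof}

\subsection{Boundary Wires}

Fix $N\subseteq[n]$ with $|N|=k+z$ and $z\ge1$. Fix $i\in N$, and let $V=N\setminus\{i\}$. For a $(k-1)$-set $S\subseteq V$, we write $T^S$ for $T_{S\cup\{i\}}$.

Call a gate \emph{private} if it lies in no parse tree of the output whose leaves are all in $V$. This definition refers to all parse trees, not only the chosen ones. A \emph{boundary wire} is a wire that lies in some $T^S$ and has exactly one private endpoint.

\begin{lemma}\label{lem:boundary}
To each boundary wire $w$ we can assign a set $Y_w\subseteq V$ and an integer $c_w$ such that:
\begin{enumerate}
\item[(a)] $|V\setminus Y_w|\ge k-c_w$;
\item[(b)] if $T^S$ contains $w$, then $|S\cap Y_w|=c_w$;
\item[(c)] for every $(k-1)$-set $S\subseteq V$ and every $j\in S$, the tree $T^S$ contains a boundary wire $w$ with $j\in Y_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a boundary wire through which the gate $g$ feeds the gate $g'$. Let $T^S$ be any of the trees that contain $w$. Let $T_0$ be a parse tree of the output that contains the non-private endpoint of $w$ and has leaf set $S_0\subseteq V$.

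\emph{Case 1: $g'$ is private.} Set $Y_w=X_g\cap V$ and $c_w=d_g$. The set $S_0\setminus X_g$ has $k-c_w$ elements, which proves (a). In $T^S$, replace the subtree below $g$ by the one from $T_0$. The new tree has its leaves in $N$ and contains $g'$, so it has $i$ as a leaf. This leaf does not come from $T_0$, and hence $i\notin X_g$. Equation~\eqref{eq:count} now gives (b).

\emph{Case 2: $g$ is private.} Here $g'$ is a sum, as otherwise $T_0$ would contain $g$. Set $Y_w=V\setminus X_{g'}$ and $c_w=k-d_{g'}$. The set $S_0\cap X_{g'}$ has $k-c_w$ elements, which proves (a). In $T_0$, replace the subtree below $g'$ by the one from $T^S$. The new tree has its leaves in $N$ and contains $g$, so it has $i$ as a leaf. This leaf lies below $g'$, and hence $i\in X_{g'}$. Equation~\eqref{eq:count} again gives (b).

For (c), note that the source $e_i$ is private. The source $e_j$ is not, because $|V|\ge k$. Follow the path from $e_i$ to $e_j$ in $T^S$, and let $w$ be the first wire that leads to a non-private gate. If the path descends along $w$, we are in Case~1 and $e_j$ lies below $g$, so $j\in Y_w$. If it ascends along $w$, we are in Case~2. The sum $g'$ has only one child in the tree, so the path continues upwards and $e_j$ does not lie below $g'$. Thus $j\notin X_{g'}$, and again $j\in Y_w$.
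\end{proof}

\subsection{Removing One Variable}

\begin{proposition}\label{prop:drop}
If $|N|=k+z$ with $z\ge1$, then for every $i\in N$,
\[
D(N)-D(N\setminus\{i\})\ge\min\{k,\lfloor z/9\rfloor+1\}.
\]
\end{proposition}

\begin{proof}
We keep the notation above. Let $M$ be the matrix with one row for each $(k-1)$-set $S\subseteq V$, given by the coordinates of $\vv_{S\cup\{i\}}$ at the boundary wires and at the source $e_i$. All these coordinates vanish on the vectors of the $k$-subsets of $V$. Therefore
\[
D(N)\ge D(V)+\rank M.
\]
For $P\subseteq V$, let $M_P$ consist of the rows with $S\supseteq P$. We prove by induction on $t$ that
\begin{equation}\label{eq:rank}
\rank M_P\ge t+1\qquad\text{whenever }|P|=k-1-t\text{ and }0\le9t\le z.
\end{equation}
The proposition follows by taking $t=\min\{k-1,\lfloor z/9\rfloor\}$.

For $t=0$, the single row has a $1$ in the column of $e_i$. Let $t\ge1$. Call a boundary wire \emph{active} if its column in $M_P$ is non-zero, and put $c'_w=c_w-|P\cap Y_w|$. By Lemma~\ref{lem:boundary}(b), every row $S$ of $M_P$ that uses $w$ satisfies
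\begin{equation}\label{eq:residual}
|(S\setminus P)\cap Y_w|=c'_w.
\end{equation}
In particular, $0\le c'_w\le t$ for active wires.

Suppose first that some active wire has $c'_w=t$. Then $|P\setminus Y_w|=k-1-c_w$. By Lemma~\ref{lem:boundary}(a), there is an element $b\in V\setminus(Y_w\cup P)$. Every row $S\supseteq P\cup\{b\}$ has $|S\cap Y_w|<c_w$, so the column of $w$ is zero in $M_{P\cup\{b\}}$. It is non-zero in $M_P$, and hence
\[
\rank M_P\ge\rank M_{P\cup\{b\}}+1\ge t+1.
\]

Suppose now that all active wires have $c'_w\le t-1$. Let $\mathcal C$ be the set of active wires with $c'_w\ge1$. Choose $\mathcal B\subseteq\mathcal C$ whose columns in $M_P$ form a basis for the span of the columns of $\mathcal C$.

Take any $t$-set $R\subseteq V\setminus P$, and any $j\in R$. By Lemma~\ref{lem:boundary}(c), the row $P\cup R$ uses a boundary wire with $j\in Y_w$. This wire is in $\mathcal C$ by equation~\eqref{eq:residual}. The row is thus non-zero on $\mathcal C$, and so it is non-zero on $\mathcal B$. We conclude that every such $R$ satisfies $|R\cap Y_w|=c'_w$ for some $w\in\mathcal B$.

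We have $|V\setminus P|=z+t\ge10t$, and $1\le c'_w\le t-1$ for all $w\in\mathcal B$. Proposition~\ref{prop:cover}, applied on $V\setminus P$ to the sets $Y_w\setminus P$, shows that $|\mathcal B|\ge t+1$. This proves~\eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}, parts (i) and (ii)]
We have $D(N)=1$ when $|N|=k$. Proposition~\ref{prop:drop} then gives, for every $N$ with $|N|\ge k$,
\begin{equation}\label{eq:lower}
D(N)-1\ \ge\sum_{z=1}^{|N|-k}\min\{k,\lfloor z/9\rfloor+1\}\ \ge\ k(|N|-k)-9\binom k2.
\end{equation}
The last inequality holds because each of the values $1,\dots,k-1$ occurs at most nine times in the sum.

By Lemma~\ref{lem:normal}, we may assume that $k\le n-k$. Taking $N=[n]$ and using Lemma~\ref{lem:dim} proves (ii). Moreover, the term with index $z$ is at least $\min\{k,z/9\}\ge kz/(9(n-k))$. Summing over $z$ gives $\nu\ge k(n-k)/18$. Together with Proposition~\ref{prop:upper}, this proves (i).
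\end{proof}

\subsection{Exact Value for Many Classes}

\begin{proof}[Proof of Theorem~\ref{thm:single}, part (iii)]
The case $k=1$ follows from part (ii). Let $k\ge2$, let $n$ be large, and suppose that $\nu<k(n-k)$. Then $D([n])\le k(n-k)$ by Lemma~\ref{lem:dim}. By Proposition~\ref{prop:drop}, each removal from a set of more than $10k$ elements lowers $D$ by at least $k$. Since $D$ is monotone, it follows that
\begin{equation}\label{eq:small}
D(N)\le9k^2\qquad\text{whenever }|N|\le10k.
\end{equation}

\emph{Step 1: a homogeneous set.} For $k\le h\le10k$, identify each $h$-subset $N$ of $[n]$ with $[h]$ in increasing order. Color $N$ by the space of linear relations among the vectors $\vv_S$ with $S\subseteq N$. This space is the orthogonal complement of a set of $0/1$ vectors in $\R^{\binom hk}$, so the number of colors is bounded in terms of $k$.

Let $m=50k^3$. We apply the theorem of \citet{Ramsey1930} for each $h$ in turn. If $n$ is large enough in terms of $k$, we obtain a set $H$ of size $m$ whose $h$-subsets all have the same color, for each $h$. Relabel $H$ as $[m]$, keeping its order. Any linear relation among the $\vv_S$ that involves at most $10k$ points of $H$ remains true when these points are moved by an increasing map into $H$.

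\emph{Step 2: increments.} Suppose that $a$ is the $j$-th smallest element of a $k$-set $S\subseteq H$, and that $a+1\in H\setminus S$. We claim that
\[
\boldsymbol\delta_{j,a}\triangleq\vv_{(S\setminus\{a\})\cup\{a+1\}}-\vv_S
\]
depends only on $j$ and $a$.

Fix positions $j<l$. Among the odd elements of $H$, choose two blocks $B<B'$ of $4k$ points each, and $k-2$ other points. Place them so that adding any $a\in B$ and $b\in B'$ to the other points gives a set $S(a,b)$ with $a$ in position $j$ and $b$ in position $l$. By~\eqref{eq:small}, the $16k^2$ vectors $\vv_{S(a,b)}$ are linearly dependent. Take a relation among them, and a pair $(a,b)$ whose coefficient is non-zero.

The relation remains true if we move the point $a$ to $a+1$, or the point $b$ to $b+1$, or both. In the alternating sum of these four relations, the terms of all other pairs cancel. This leaves
\begin{equation}\label{eq:square}
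\vv_{S(a,b)}-\vv_{S(a+1,b)}-\vv_{S(a,b+1)}+\vv_{S(a+1,b+1)}=0.
\end{equation}
This identity involves $k+2$ points. By Step~1, it holds for every $k$-subset of $H$ whose elements in positions $j$ and $l$ can both be moved up by one. The increment for one element is therefore unchanged when another element moves by one step. Any two $k$-sets that have $a$ in position $j$ and omit $a+1$ are connected by such steps, through sets of the same kind. This proves the claim.

There are $k(m-k)$ increments, indexed by $1\le j\le k$ and $j\le a<m-k+j$. Every $\vv_S$ with $S\subseteq H$ equals $\vv_{[k]}$ plus a sum of increments.

\emph{Step 3: repeated savings.} Split $H$ into $5k^2$ intervals of length $10k$. The moves between $k$-subsets of one interval account for $9k^2$ indices $(j,a)$, and different intervals give disjoint sets of indices.

By~\eqref{eq:small}, the vectors $\vv_S$ of one interval span a space of dimension at most $9k^2$. Its increments lie in a proper subspace, because their output coordinate is $0$ while that of each $\vv_S$ is $1$. The $9k^2$ increments of each interval are thus linearly dependent. Consequently,
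\[
D(H)-1\le k(m-k)-5k^2.
\]
Since $5k^2>9\binom k2$, this contradicts equation~\eqref{eq:lower}. Hence $\nu\ge k(n-k)$.
\end{proof}

\end{document}
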